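# A Short Convergence Proof for Dual-Based Cross-Layer Rate Control in Random Access Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang and Kar proposed a dual-based algorithm for end-to-end proportional fairness in multi-hop Aloha networks. Their main theorem states that, for a small constant step size, its limit point is globally optimal. We give a short proof that uses no sensitivity theorem, no Lipschitz gradient and no convex reformulation. We project the update onto the feasible attempt probabilities and start from any point with positive link rates. The admissible step size depends on that point. In every network the limit is optimal whenever it exists, and a small enough step brings the iterates within any prescribed distance of the optimal set. The limit exists if the tight capacity constraints are linearly independent at one optimal solution, whereas the original argument needs such independence at all link rates. A three-node example shows that, without some condition of this kind, the limit need not exist.

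**Keywords:** cross-layer control, random access, proportional fairness, subgradient method

## 1. INTRODUCTION

In an Aloha network, raising the attempt probability of one link lowers the throughput of the links around it. Fair end-to-end rates must therefore be chosen together with the attempt probabilities, and the resulting problem is not convex in its natural variables. The dual-based algorithm of Wang and Kar [1] splits the work between two layers. The transport layer computes the proportionally fair rates and the link prices for the current link rates. The link layer then moves the attempt probabilities along the price-weighted gradient of the link rates.

Theorem 1 of [1] states that the limit point of this iteration is globally optimal when the step size is small. The proof outlined there assumes nondegenerate capacity constraints. It differentiates the optimal utility, argues convergence to a stationary point, and transfers the optimality conditions through two reformulations until it reaches a convex program.

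We replace this chain by one inequality: the link layer's update direction defines an affine upper bound on the optimal utility. The inequality follows by applying $\log t\le t-1$ twice, and it holds even when the prices are not unique. The rest of the proof consists of estimates on Euclidean distances.

The statement in [1] has two readings. The first is that the limit, if there is one, is optimal. We prove this for every network. The second is that the limit also exists. We prove this under a weaker nondegeneracy hypothesis than the original argument needs. As a claim about all networks the second reading is false, and we give a counterexample. Throughout, the starting point has positive link rates, and the update includes the projection that keeps the probabilities feasible.

Section 2 reviews related work and Section 3 sets up the model. Section 4 describes the algorithm and states the convergence theorem. Section 5 compares the two proofs, Section 6 presents the counterexample, and Section 7 concludes. The proofs are in the appendix.

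## 2. RELATED WORK

Price-based rate control with fixed capacities is due to Kelly *et al.* [3] and to Low and Lapsley [4]. Kar *et al.* [5] treat single-hop proportional fairness in Aloha networks. For end-to-end sessions, Wang and Kar [1] obtain a convex program by a logarithmic change of variables, drawing on Chiang [6]. Lee *et al.* [7] handle more general utilities. A journal version [2] of [1] exists, but we have not examined it, and our comments concern [1] only.

The ideas in our proof have the following sources. That optimal prices give subgradients of a value function is the basis of primal decomposition [8], [9]. Our Lemma 1 is an instance of this principle for the logarithmic structure found in [1], proved directly in the manner of the log-sum inequality. Lemma 2 is the classical distance estimate for subgradient methods, as in Shor [10], applied to superlevel sets. It keeps the iterates away from boundary points where no subgradient exists, a hazard of projected methods discussed by Zhu *et al.* [13].

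Goujaud *et al.* [11, Theorems 2.1 and 2.6] show, for unconstrained convex minimization, that a quadratic upper bound around the minimizers makes the constant-step subgradient estimate telescope. We use a local, constrained form of that idea. The last step of our proof, from convergence of distances to convergence of the sequence, is Opial's argument [12]. We prove each of these steps in the form in which it is used.

## 3. FORMULATION

### 3.1 System Model

The model is that of [1]. The network is a finite undirected graph, and $K_i$ is the set of neighbors of node $i$. Let $S$ be the set of sessions and $L$ the set of directed links that they use. Session $s$ uses a nonempty set $L(s)$ of links, and link $l$ carries a nonempty set $S(l)$ of sessions. The routing matrix $R$ has $R_{ls}=1$ if $l\in L(s)$, and $R_{ls}=0$ otherwise.

### 3.2 Link Rate Expressions

Let $p_l$ be the attempt probability of link $l$, and let $P_i$ be the sum of $p_l$ over the links leaving $i$. The feasible probabilities form the polytope

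$$W=\{p\in\mathbb R^L:\ p\ge 0,\ P_i\le 1\text{ for all } i\}.$$

The rate of link $l=(i,j)$ is

$$c_l(p)=p_l\prod_{k\in (K_j\cup\{j\})\setminus\{i\}}(1-P_k). \tag{1}$$

Thus each $c_l$ is a product of affine functions. Let $\Omega\subset\mathbb R^L$ be the open convex set on which all the factors of all the $c_l$ are positive. A point of $W$ lies in $\Omega$ exactly when all its link rates are positive.

### 3.3 Problem Statement

The proportionally fair rate control problem is

$$\mathbf P:\qquad \max\ \sum_s\log y_s\quad\text{s.t.}\quad Ry\le c(p),\quad y>0,\quad p\in W. \tag{2}$$

For $p\in\Omega$, define

$$U(p)=\max\Big\{\sum_s\log y_s:\ Ry\le c(p),\ y>0\Big\}. \tag{3}$$

By strict concavity, (3) has a unique maximizer $y(p)$. Let $U^*$ be the maximum of $U$ on $W\cap\Omega$, and $W^*$ the set of maximizers. Appendix A shows that the maximum is attained. The optimal solutions of $\mathbf P$ are the pairs $(p,y(p))$ with $p\in W^*$.

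We call an optimal solution *nondegenerate* if the rows of $R$ belonging to its tight capacity constraints are linearly independent. We write $\rho(p,C)$ for the Euclidean distance from $p$ to a set $C$.

## 4. DUAL-BASED ALGORITHM

### 4.1 Solution Approach

Given $p\in\Omega$, the transport layer returns $y=y(p)$ and an optimal dual solution $\lambda$ of (3). Such prices exist. They are exactly the vectors $\lambda\ge0$ that satisfy the standard conditions [3], [9]

$$\sum_{l\in L(s)}\lambda_l y_s=1\quad(s\in S),\qquad \sum_{s\in S(l)}\lambda_l y_s=\lambda_l c_l(p)\quad(l\in L). \tag{4}$$

If there are several, any one may be returned. The link layer then forms the direction

$$d=\sum_l\lambda_l\nabla c_l(p). \tag{5}$$

With $\Pi$ the Euclidean projection onto $W$, the iteration is

$$p^{(n+1)}=\Pi\big(p^{(n)}+\alpha d^{(n)}\big),\qquad y^{(n)}=y(p^{(n)}). \tag{6}$$

This is the procedure (7)–(11) of [1], with two clarifications.

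First, [1] does not write the projection. It is needed even for a single link, where the update $p\mapsto p+\alpha/p$ would leave $[0,1]$. Any run of the unprojected update that stays in $W$ is also a run of (6), so our results cover it.

Second, (5) uses the true derivatives of (1). The third case of formula (8) in [1] retains a factor $1-P_i$ that differentiation removes.

### 4.2 Convergence Analysis

**THEOREM 1.** *Fix a network, a starting point $p^{(0)}\in W$ with positive link rates, and $\delta>0$. There is $\bar\alpha>0$ such that, for every $0<\alpha<\bar\alpha$ and every choice of optimal prices, the iteration (6) is defined for all $n$ and has the following properties.*

*(a) $\rho(p^{(n)},W^*)\le\delta$ for all large $n$.*

*(b) If $p^{(n)}$ converges, then $(p^{(n)},y^{(n)})$ converges to a globally optimal solution of $\mathbf P$.*

*(c) If $\mathbf P$ has at least one nondegenerate optimal solution, then $p^{(n)}$ converges, so the conclusion of (b) holds.*

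Part (b) is the assertion of [1] that the limit point is optimal, with no hypothesis on the network. Part (c) supplies the existence of the limit. Part (a) describes what happens when there is none.

Informally, $d$ points toward every point of higher utility, so a short step reduces the distance to any superlevel set that is not already close. This gives (a), and it also keeps the link rates away from zero. At a nondegenerate optimum, $U$ lies above a paraboloid that touches it there. This absorbs the error caused by a constant step and gives (c).

## 5. COMPARISON OF THE PROOFS

The outline in [1] has five steps:

1. The sensitivity theorem of [9] shows that $U$ is differentiable.
2. The gradient is asserted to be Lipschitz, and convergence of the gradient method is invoked.
3. Local optima of $U$ are identified with local optima of $\mathbf P$.
4. $\mathbf P$ is transformed into a convex program.
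5. The Karush–Kuhn–Tucker points of the two programs are matched.

Lemma 1 below makes steps 1, 3, 4 and 5 unnecessary. Step 2 is not proved in [1], and it cannot hold on the whole feasible region, since $U$ tends to $-\infty$ as a link rate vanishes. We replace it by Lemma 2 and a Taylor expansion at a single point. Besides (4), we use only the basic properties of projections and the continuity of a concave function on an open set.

The hypotheses also differ. The sensitivity theorem requires the tight constraints to be linearly independent, and [1] applies it at arbitrary link rates. Part (c) requires independence at one optimum, and parts (a) and (b) do not require it at all.

## 6. A DEGENERATE NETWORK SCENARIO

Let three nodes $A,B,C$ all hear one another, and let a single session follow the path $A\to B\to C$. Number the two links 1 and 2. Then

$$W=[0,1]^2,\qquad c_1=p_1(1-p_2),\qquad c_2=p_2(1-p_1),\qquad U=\log\min\{c_1,c_2\}.$$

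**THEOREM 2.** *In this network, let $p^{(0)}=(1/\pi,\,1-1/\pi)$, and let $\alpha\in(0,1/16]$ be rational. Then the prices are unique at every step, and the projection never acts. The sequence $p^{(n)}$ does not converge, and it has an accumulation point that is not optimal.*

Hence the hypothesis of Theorem 1(c) cannot be dropped. The appendix of [1] glosses nondegeneracy as the independence of any $|S|$ columns of $R$ when $|L|>|S|$. That condition is not sufficient: here $R=(1,1)^{\mathsf T}$, which satisfies it for columns and also for rows.

Both situations occur in the simulations of [1]. The first scenario there has a routing matrix of full row rank, so Theorem 1(c) applies. The optimum reported for the second scenario is degenerate, because four tight links carry the same single session. Parts (a) and (b) still apply to it.

## 7. CONCLUSIONS

The convergence of the dual-based algorithm rests on an affine upper bound that can be read directly from the price conditions (4). With a projected update, positive initial link rates and a small constant step, any limit is optimal, and one nondegenerate optimum guarantees a limit. In a degenerate network the iterates may oscillate forever, but a smaller step confines the oscillation to a smaller neighborhood of the optimal set.

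## APPENDIX

## A. PROOF OF THEOREM 1

Put $\mu_l=\lambda_lc_l(p)\ge0$. Summing (4) gives $\sum_l\mu_l=|S|$. Hence

$$d=\sum_l\mu_l\nabla\log c_l(p)$$

is bounded on each compact subset of $\Omega$, whichever prices are chosen.

**LEMMA 1.** *For all $p,q\in\Omega$ and every direction $d$ given by (5) at $p$,*

$$U(q)\le U(p)+\langle d,q-p\rangle. \tag{7}$$

PROOF. Write $y=y(p)$, $y'=y(q)$ and $r_l=c_l(q)/c_l(p)$. By (4) and $\log t\le t-1$,

$$U(q)-U(p)-\sum_l\mu_l\log r_l=\sum_l\sum_{s\in S(l)}\lambda_ly_s\log\frac{y'_s}{r_ly_s}\le\sum_l\lambda_l\Big(\frac1{r_l}\sum_{s\in S(l)}y'_s-c_l(p)\Big)\le0.$$

The last step holds because $Ry'\le c(q)$. Next, summing over the affine factors $f$ of $c_l$ and using $\log t\le t-1$ again,

$$\log r_l=\sum_f\log\frac{f(q)}{f(p)}\le\sum_f\frac{f(q)-f(p)}{f(p)}=\langle\nabla\log c_l(p),q-p\rangle.$$

Multiply by $\mu_l$ and sum over $l$ to obtain (7). □

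By (7), $U$ is a minimum of affine functions. It is therefore concave, and hence continuous on $\Omega$. On $W\cap\Omega$ all session rates are at most 1, so $U(p)\le\log c_l(p)$ for every $l$. Each superlevel set

$$C_a=\{p\in W\cap\Omega:\ U(p)\ge a\}$$

is thus a closed subset of the compact set $\{p\in W: c_l(p)\ge e^a\text{ for all }l\}\subset\Omega$. In particular, $U^*$ is attained and $W^*=C_{U^*}$.

**LEMMA 2.** *Let $B\subset W\cap\Omega$ be compact, let $C=C_a$ be nonempty, and let $\delta>0$. There are $\alpha_0,\varepsilon>0$ such that, for $p\in B$ and $0<\alpha\le\alpha_0$, the next iterate $p^+=\Pi(p+\alpha d)$ satisfies*

$$\rho(p^+,C)^2\le\max\{\delta^2,\ \rho(p,C)^2-\alpha\varepsilon\}. \tag{8}$$

PROOF. Let $G>0$ bound $\|d\|$ on $B$. By compactness, there is $\varepsilon>0$ such that $U\le a-\varepsilon$ at all points of $B$ whose distance from $C$ is at least $\delta/2$. Put $\alpha_0=\min\{\delta/(2G),\,\varepsilon/G^2\}$. Recall that $\Pi$ is nonexpansive and fixes $W$.

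If $\rho(p,C)<\delta/2$, then $\rho(p^+,C)\le\delta/2+\alpha G\le\delta$. Otherwise, let $q$ be a point of $C$ nearest to $p$. Lemma 1 gives $\langle d,q-p\rangle\ge\varepsilon$, so

$$\|p^+-q\|^2\le\|p+\alpha d-q\|^2\le\rho(p,C)^2-2\alpha\varepsilon+\alpha^2G^2\le\rho(p,C)^2-\alpha\varepsilon.\qquad\square$$

**Proof of (a).** Let $C=C_{U(p^{(0)})}$. Choose $\delta_0>0$ so small that the compact set

$$B=\{p\in W:\rho(p,C)\le\delta_0\}$$

lies in $\Omega$. By Lemma 2 with $\delta_0$ in place of $\delta$, a sufficiently small step maps $B$ into $B$. Hence all iterates are defined and lie in $B$.

Now apply Lemma 2 to $B$, $W^*$ and $\delta$. For small $\alpha$, the quantity $\rho(p^{(n)},W^*)^2$ drops by at least $\alpha\varepsilon$ at each step until it is at most $\delta^2$. It then stays at most $\delta^2$. □

For the other two parts, put $h_n=p^{(n)}-p^{(n+1)}$. Then $\|h_n\|\le\alpha G$, where $G$ bounds $\|d\|$ on $B$. The projection satisfies $\langle x-\Pi x,\,q-\Pi x\rangle\le0$ for all $q\in W$. For $x=p^{(n)}+\alpha d^{(n)}$, this reads

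$$\alpha\langle d^{(n)},q-p^{(n+1)}\rangle\le\langle h_n,p^{(n+1)}-q\rangle.$$

Apply Lemma 1 to the points $p^{(n)}$ and $q+h_n$, whose difference is $q-p^{(n+1)}$. For $q\in W$ with $q+h_n\in\Omega$, we get

$$U(q+h_n)\le U(p^{(n)})+\frac1\alpha\langle h_n,\,p^{(n+1)}-q\rangle. \tag{9}$$

**Proof of (b).** Suppose that $p^{(n)}\to\bar p$. Then $\bar p\in B$ and $h_n\to0$. Taking $q\in W^*$ in (9) and letting $n\to\infty$ gives $U^*\le U(\bar p)$, so $\bar p\in W^*$.

The vectors $y^{(n)}$ are bounded. Each of their accumulation points is feasible in (3) at $\bar p$ and has utility $\lim U(p^{(n)})=U(\bar p)$. By uniqueness of the maximizer, $y^{(n)}\to y(\bar p)$. □

**Proof of (c).** Let $(p^*,y^*)$ be a nondegenerate optimal solution, and let $T$ be its set of tight links. The submatrix $R_T$ has independent rows, so it has a right inverse $M$. For small $h$, the rate vector

$$y^*+M\big(c_T(p^*+h)-c_T(p^*)\big)$$

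is positive and feasible in (3) at $p^*+h$: the constraints in $T$ remain equalities, and the others remain slack. Its utility is a smooth function of $h$, equal to $U^*$ at $h=0$. By Taylor's theorem, there are a vector $v$ and constants $K,r>0$ such that

$$p^*+h\in\Omega\quad\text{and}\quad U(p^*+h)\ge U^*+\langle v,h\rangle-K\|h\|^2\qquad\text{for }\|h\|\le r.$$

Let $w$ be any point of $W^*$, and put $q=(p^*+w)/2\in W$. Since $q+h$ is the midpoint of $p^*+2h$ and $w$, concavity gives

$$U(q+h)\ge U^*+\langle v,h\rangle-2K\|h\|^2\qquad\text{for }\|h\|\le r/2. \tag{10}$$

Decrease $\bar\alpha$ so that $\bar\alpha G\le r/2$ and $4K\bar\alpha\le1$. Put $z_w=q+\alpha v$. Combining (9) with (10) at $h=h_n$ yields

$$0\le2\alpha\big(U^*-U(p^{(n)})\big)\le2\langle h_n,p^{(n+1)}-z_w\rangle+\|h_n\|^2=\|p^{(n)}-z_w\|^2-\|p^{(n+1)}-z_w\|^2. \tag{11}$$

The right side telescopes, so $U(p^{(n)})\to U^*$. Hence every accumulation point of $p^{(n)}$ lies in $W^*$.

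By (11), $\|p^{(n)}-z_w\|$ also converges for every $w\in W^*$. Two accumulation points $w,w'$ are therefore equidistant from $z_w$, and also from $z_{w'}$. It follows that $w-w'$ is orthogonal to $z_w-z_{w'}=(w-w')/2$, so $w=w'$. The bounded sequence $p^{(n)}$ thus has a single accumulation point, and it converges. □

## B. PROOF OF THEOREM 2

PROOF. We have $c_1c_2=p_1(1-p_1)\,p_2(1-p_2)\le1/16$, with equality only at $(1/2,1/2)$. At that point $c_1=c_2=1/4$, so it is the unique optimum.

At $p=(t,1-t)$, the link rates are $c_1=t^2$ and $c_2=(1-t)^2$. If $t<1/2$, then (4) forces $\lambda=(t^{-2},0)$, and so $d=(1/t,-1/t)$. The case $t>1/2$ is symmetric. The update therefore preserves the line $p_1+p_2=1$, on which it acts by

$$t^+=t+\frac{\alpha}{t}\quad(t<1/2),\qquad t^+=t-\frac{\alpha}{1-t}\quad(t>1/2).$$

For $t\in[1/4,3/4]\setminus\{1/2\}$, this step is directed toward $1/2$ and its length lies in $(2\alpha,4\alpha]$. Since $4\alpha\le1/4$, we get $t^+\in[1/4,3/4]$, and the projection does not act.

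Because $\alpha$ is rational, $t$ is a root of a quadratic over $\mathbb Q(t^+)$. So $t^+$ is transcendental whenever $t$ is. Starting from $1/\pi\in[1/4,3/4]$, the iterates therefore never equal $1/2$, and the formulas above apply at every step.

Every step changes $t$ by more than $2\alpha$, so the sequence does not converge. Of any two consecutive values of $t$, at least one differs from $1/2$ by more than $\alpha$. Hence some accumulation point is not optimal. □
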